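# Near-Optimal Multi-Agent Reinforcement Learning in Stochastic Networks without Spatial Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative multi-agent reinforcement learning (MARL) when the agents interact through random links of any range. Known guarantees for such networks require the influence of distant agents to decay, and they reach only stationary points. We show that a near-global optimum can be learned with no decay at all. Consider any graph of polynomial growth, and any monotone distance profile of link probabilities with bounded total mass. For each fixed $\epsilon$, we learn a localized policy within $\epsilon$ of the best one, in time polynomial in the number of agents $n$. The learner sees only episode returns, and a link may be arbitrarily correlated over time. This covers small-world networks at every exponent, as well as mean-field interaction among heterogeneous agents. For a fixed horizon and policy class we use $n^{O(\log(1/\epsilon))}$ episodes, and this exponent is optimal up to a factor $\log\log(1/\epsilon)$. When links are independent and redrawn at each step, a radius independent of $n$ suffices to come within $\epsilon$ of the optimal *centralized* policy. We also characterize the networks of this kind in which local information suffices: for every $p>0$, the links of probability above $p$ must form a hyperfinite family of graphs.

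## 1 Introduction

The state and action spaces of a multi-agent system grow exponentially with the number of agents, so a tractable learning method must use the structure of the system. Two structures have been used with success. In networked MARL, an agent interacts with a few nearby agents, and its $Q$-function can be truncated to a neighborhood [1, 2, 3]. In mean-field MARL, an agent interacts weakly with a large population of similar agents, which can be replaced by a distribution [7].

Many systems have neither structure. An epidemic spreads through households, through towns and through long-distance travel, among people who differ from one another. Lin, Qu, Huang and Wierman [1] introduced stochastic networks to model such systems. Their algorithm finds an approximate stationary point under a *$\mu$-decay property*, which says that the agents more than $\kappa$ hops away change a local $Q$-function by at most $\mu(\kappa)$. They prove this property when link probabilities fall exponentially with distance. They leave small-world links, and Markovian or adversarial links, for future work.

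Decay is a real restriction. In Kleinberg's navigable small world [4], each of about $\log n$ distance scales carries the same share of the long-range links. Almost all of these links leave any neighborhood of fixed radius, so no $\mu$-decay property holds uniformly in $n$. The network is not mean-field either, since no single scale dominates. This leads to the question that we address: *can a near-globally-optimal localized policy be learned efficiently when influence does not decay with distance?*

**Contributions.** We answer this question positively in the sense of polynomial time, and we identify the property of a network that takes the place of decay.

First, we give an algorithm that finds an $\epsilon$-optimal localized policy in polynomial time for each fixed $\epsilon$ (Theorem 2.2). Its structural requirements are polynomial growth of the underlying graph and a product-form upper bound on link probabilities. It needs no decay, weak coupling, regularization, ergodicity or symmetry among agents. The links are hidden, and they may be Markovian or modulated by an oblivious adversary. A lower bound shows that the exponent of the sample complexity is nearly optimal (Theorem 2.4).

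Second, for independent links we determine exactly when memoryless localized policies can match a centralized controller (Theorem 2.1). The range of the links plays no role. What matters is the graph of pairs that interact *persistently*. Together, the two results show that a policy of bounded radius within $\epsilon$ of the centralized optimum can be learned in polynomial time (Corollary 2.3). To our knowledge, no global guarantee was known for stochastic networks without decay.

These are complexity results, and the algorithm is not practical. The exponent of its running time is very large, and its training phase is centralized and episodic.

**Related literature.** The closest works are [1] and [3]. The first allows arbitrary correlation among simultaneous links, which we do not, but needs decay and reaches a stationary point. The second compares localized policies with the centralized optimum, on a static graph with weak interactions and entropy regularization. Recent work studies neural policies on static graphs under a decay condition [5], and the local optima and convergence of decentralized methods for average reward [6].

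Mean-field and graphon methods handle dense interactions through a limiting population model [7, 8]. Jackson and Lacker [9] bound the cost of decentralization for heterogeneous agents under convexity or smallness conditions, with uncoupled dynamics. Our setting has arbitrary coupled dynamics, and it mixes strong and weak links. For static coordination games, Hutchcroft, Rospuskova and Tamuz [10] show that local coordination is possible exactly on hyperfinite graphs. The necessity half of Theorem 2.1 adapts their idea of turning correlated local variables into a partition.

Our optimization routine uses exhaustive sampling [11] inside the recursion that DeHaan and Lee [12] designed for binary constraints on graphs of bounded rank-width. We combine it with the random clustering of [13, 14] to handle weighted constraints of higher arity that span many scales. The estimation step is the low-degree algorithm of [15], and our lower bound resembles those for polynomial bandits [16]. The use of duality and Gaussian width to justify a mean-field approximation comes from nonlinear large deviations [17, 18]. Related static bounds on the value of hindsight appear in [19].

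## 2 Networked MARL without Decay

The agents $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, are the vertices of a known connected graph $\mathcal G$. We write $d_{\mathcal G}$ for its distance and $N_i^\kappa$ for the $\kappa$-hop neighborhood of $i$. Agent $i$ has a state $s_i\in\mathcal S_i$ and an action $a_i\in\mathcal A_i$. We put $z_i=(s_i,a_i)\in\mathcal Z_i$ and assume $|\mathcal Z_i|\le q$.

*Links.* A hidden exogenous process $(\omega_t)$ determines a set $L_t$ of directed links, which contains all self-loops. Let $N_i(L_t)=\{j:(j,i)\in L_t\}$. A pair of distinct agents is *active* at time $t$ if $L_t$ links them in at least one direction. The model of [1] is the case of i.i.d. $\omega_t=(L^s_t,L^r_t)$, with $L_t=L^s_t\cup L^r_t$.

*Transitions and rewards.* The initial state has law $\pi_0$. Given the past and $\omega$, the next states are drawn independently, and
$$s_i(t+1)\sim P_i\big(\cdot\mid z_{N_i(L_t)}(t),\omega_t\big),\qquad r_i(t)=r_i\big(z_{N_i(L_t)}(t),\omega_t\big)\in[0,1].$$
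The functions $P_i$ and $r_i$ are arbitrary and unknown. They may depend on the identities of the linked agents.

*Policy.* A $\beta$-hop policy of agent $i$ draws $a_i(t)$ from a distribution determined by $t$ and $s_{N_i^\beta}(t)$. For a horizon $H$ and a discount factor $\gamma\in(0,1]$, the value of a joint policy $\zeta$ is
$$J(\zeta)=\frac1n\sum_{i}\mathbb E\sum_{t=0}^{H-1}\gamma^t r_i(t).$$
We work with finite $H$. For $\gamma<1$, the infinite-horizon value differs from $J$ by at most $\gamma^H/(1-\gamma)$. Our positive results therefore cover it, with $H$ chosen as a function of $\epsilon$ and $\gamma$.

The first assumption is the growth condition used in [1].

**Assumption 2.1.** There are $c_0,d\ge1$ such that $|N_i^\kappa|\le c_0\kappa^d$ for all $i$ and all $\kappa\ge1$.

A *profile* is a nonincreasing function $w:[0,\infty)\to[0,1]$. Its *mass* is $\|w\|=\int_0^\infty r^{d-1}w(r)\,dr$.

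**Assumption 2.2.** There is a profile $w$ with $\|w\|\le W$ such that, for every forest $F$ on $\mathcal N$ and all times $(t_e)_{e\in F}$,
$$\Pr(\text{each }e\in F\text{ is active at time }t_e)\le\prod_{\{i,j\}\in F}w(d_{\mathcal G}(i,j)).$$

The forest need not be a subgraph of $\mathcal G$. The profile is unknown and may depend on $n$, and our bounds depend on it only through $W$. Thus the assumption limits how many contacts an agent has, but not how far away they are.

*Examples.* Appendix A checks the assumption for small-world, mean-field and Markovian links. It also shows that neither assumption can simply be dropped.

### 2.1 Persistent Links

We first ask when local information is enough. For this question we take the links to be independent.

**Assumption 2.3.** The sets $L_t$ are i.i.d., and links on distinct unordered pairs are independent. The functions $P_i$ and $r_i$ depend on $\omega_t$ only through $N_i(L_t)$. The law $\pi_0$ is a product law.

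The two directions of a pair may be correlated, so undirected contacts are allowed. We call the law of $L_t$ a *network*, and we let $p_{ij}$ be the probability that $\{i,j\}$ is active. The *persistent graph* $G_p$ consists of the pairs with $p_{ij}>p$. We write $J^*$ for the optimal value of a centralized policy, which sees the global state.

**Definition 2.1.** A family of networks is *persistently hyperfinite* if, for all $p,\epsilon>0$, there is a $K$ with the following property. For each network in the family, one can delete at most $\epsilon n$ edges of $G_p$ so that every remaining component has at most $K$ vertices.

**Definition 2.2.** A family of networks is *localizable* if, for all $H,q,\epsilon$, there is a $K$ with the following property. Every system satisfying Assumption 2.3 on a network in the family has a policy with $J\ge J^*-\epsilon$ in which each agent sees only the time and the current states of a fixed set of at most $K$ agents.

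**Theorem 2.1.** *Fix $\gamma\in(0,1]$ and $\Delta<\infty$. A family of networks with $\max_i\sum_jp_{ij}\le\Delta$ is localizable if and only if it is persistently hyperfinite.*

The proof is in Appendix D.4. The theorem does not involve $\mathcal G$. Rare links may form an expander, carry most of the interaction, and spread information exponentially fast. They still create no need for global observation.

### 2.2 A Recursive Policy Search Algorithm

Give each agent a *menu* of $\sigma$ policies of radius $\beta$. A joint policy is then a vector $x\in[\sigma]^n$. Menus of size independent of $n$ can contain all deterministic $\beta$-hop policies. They can also approximate all randomized stationary ones, which is the class considered in [1] (Appendix C.1).

Algorithm 1 fits a low-degree function of $x$ to the observed returns. It then maximizes this function with the routine Solve of Section 3.1. It never forms a local $Q$-function.

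> **Algorithm 1: Recursive Policy Search** (parameters $k,\xi,N_{\rm ep},\delta$)
>
> 1. In each episode $e=1,\dots,N_{\rm ep}$, draw $y^e\in[\sigma]^n$ uniformly and follow it. Record $Y^e=\sum_{i,t}\gamma^tr_i(t)$.
> 2. For each $S\subseteq\mathcal N$ with $1\le|S|\le k$ and each $x_S$, compute
> $$\tilde\phi_S(x_S)=\frac1{N_{\rm ep}}\sum_eY^e\prod_{i\in S}\big(\sigma\mathbf 1\{y_i^e=x_i\}-1\big),\qquad f_S=\operatorname{sign}(\tilde\phi_S)\,(|\tilde\phi_S|-\xi)_+ .$$
> 3. Run Solve$(\mathcal N,f)$ independently $\lceil\log_2(2/\delta)\rceil$ times. Return the output with the largest value of $\sum_Sf_S(x_S)$.

### 2.3 Global Optimality

Our main result follows. Episodes are independent, and time counts arithmetic operations.

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\epsilon,\delta\in(0,1/2)$. With suitable parameters, Algorithm 1 returns $\hat x$ such that, with probability at least $1-\delta$,*
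$$J(\hat x)\ge\max_{x\in[\sigma]^n}J(x)-\epsilon .$$
*It uses at most $(\sigma n)^{C\log(1/\epsilon)}\log(1/\delta)$ episodes and time $n^{C'}\log(1/\delta)$. Here $C$ depends only on $(c_0,d,W,H,\beta)$, and $C'$ depends only on these, $\sigma$ and $\epsilon$.*

The proof is in Appendix C.1. For independent links, Theorem 2.1 lets us replace the benchmark by the centralized optimum (Appendix D.5).

**Corollary 2.3.** *Suppose Assumptions 2.1–2.3 hold. For every $\epsilon>0$ there are $\beta$ and $C'$, depending only on $(c_0,d,W,H,q,\epsilon)$, with the following property. In time $n^{C'}\log(1/\delta)$, Algorithm 1 learns a deterministic $\beta$-hop policy that satisfies $J\ge J^*-\epsilon$ with probability at least $1-\delta$.*

The exponent of $n$ must grow as $\epsilon$ shrinks.

**Theorem 2.4.** *Let $k\ge2$ and $\epsilon\le1/(12\,k!)$. For all large $n$, there is a class of systems satisfying Assumptions 2.1–2.3, with $(c_0,d,W,H,\beta,\sigma)=(3,1,2,1,0,2)$, for which the following holds. A learner that returns an $\epsilon$-optimal policy with probability at least $2/3$ on each system needs at least $\binom{n-1}{k}/(4n)$ episodes. This is so even if it sees every state, action and individual reward.*

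The proof is in Appendix C.2. Taking $k$ as large as possible gives $n^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$ episodes, which nearly matches Theorem 2.2.

## 3 Proof Idea: Multiscale Optimization and Block Decoupling

The results rest on two theorems. One is an approximation scheme for objectives with terms at all distance scales. The other bounds the cost of restricting information to blocks of agents.

### 3.1 Multiscale Optimization

For a profile $u$ and a tree $\tau$ on a set of agents, let $u(\tau)=\prod_{\{i,j\}\in\tau}u(d_{\mathcal G}(i,j))$. Let $u[S]$ be the maximum of $u(\tau)$ over trees with vertex set $S$. It equals $1$ when $|S|=1$.

**Definition 3.1.** An *instance* on $Q\subseteq\mathcal N$ is a family of functions $f_S:[\sigma]^S\to\mathbb R$, indexed by the sets $S\subseteq Q$ with $1\le|S|\le k$. We put $f_S=0$ for larger sets, and $f(x)=\sum_Sf_S(x_S)$. The instance is *$(A,u)$-dominated* if
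$$\sum_{S'\supseteq S}\|f_{S'}\|_\infty\le A\,u[S]\qquad\text{for every nonempty }S\subseteq Q.$$

An agent's return depends only on the policies of agents joined to it by short paths of links. For this reason $nJ$ is close, up to a constant, to a dominated instance.

> **Algorithm 2: Solve$(Q,f)$** (parameter $M$)
>
> 1. If $m=|Q|$ equals $1$, return the best label.
> 2. *Split.* Put $\ell=(m/(3c_0))^{1/d}$. Draw $R$ uniformly from $[\ell/2,\ell]$, and draw a uniformly random order of $Q$. Assign each agent to the first element of $Q$ within distance $R$ of it. Add the resulting clusters to $Q_1$ until $|Q_1|\ge m/3$, and put $Q_2=Q\setminus Q_1$. Below, $S_1\subseteq Q_1$ and $S_2\subseteq Q_2$ are nonempty.
> 3. *Sample.* Draw $U_1,\dots,U_M$ independently from the law $\nu(S_2)\propto\sum_{S_1}\|f_{S_1\cup S_2}\|_\infty$. If all these terms vanish, draw nothing.
> 4. *Guess.* For each labeling $y$ of $\bigcup_lU_l$, define an instance on $Q_1$ by
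> $$f^y_{S_1}=f_{S_1}+\operatorname{clip}\Big(\frac1M\sum_l\frac{f_{S_1\cup U_l}(\cdot,y_{U_l})}{\nu(U_l)}\Big),$$
> where clip truncates at $\pm\sum_{S_2}\|f_{S_1\cup S_2}\|_\infty$. Compute $x^1=\text{Solve}(Q_1,f^y)$. Then compute $x^2=\text{Solve}(Q_2,f(x^1,\cdot))$, dropping constant terms.
> 5. Return the best of the pairs $(x^1,x^2)$ under $f$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $f$ be an $(A,u)$-dominated instance on $\mathcal N$. For each $\epsilon>0$ there is an $M$, depending only on $(c_0,d,k,\sigma,A,\epsilon)$ and an upper bound on $\|u\|$, such that Solve$(\mathcal N,f)$ returns $x$ with $\mathbb Ef(x)\ge\max f-\epsilon n$. It runs in time $n^{O(kM\log(2\sigma))}$.*

The proof is in Appendix B. The recursion has depth of order $\log n$, so a small constant error per agent at each level would be too much. We show that a split seldom separates two agents that are much closer than $\ell$. The other terms crossing the split are bounded by a rank-one array, whose total per agent is controlled by the mass of $u$ near scale $\ell$. The errors of all levels therefore sum to a small multiple of $n$, however the mass is spread over the scales.

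### 3.2 Block Decoupling

Partition the agents into blocks. In a *block policy*, the actions in a block depend only on the time and the current state of that block. A pair is *cut* if its agents lie in different blocks.

**Theorem 3.2.** *Suppose Assumption 2.3 holds and $\max_i\sum_jp_{ij}\le\Delta$. Take any partition into blocks of size at most $K$, and any $p>0$. Put*
$$\eta=\frac1n\sum_i\ \sum_{j:\ \{i,j\}\text{ cut},\ p_{ij}>p}p_{ij}.$$
*Then some deterministic block policy satisfies $J\ge J^*-C(\eta+K^H\sqrt p)$, where $C$ depends only on $(H,\Delta,q)$.*

The proof is in Appendices D.1–D.3. The total mass of the cut links with $p_{ij}\le p$ need not be small.

There are two difficulties. First, a centralized controller can amplify small fluctuations, so its trajectory need not concentrate. We freeze a realized trajectory and let each block plan against it. A Gaussian width estimate shows that hindsight gains little. Second, a typical block has many strong cut links, and one perturbed state can change all the actions in the block. We therefore let each block track its plan through an optimal transport coupling. This makes the coefficient of $\eta$ independent of $K$, which is essential because $K$ grows as $\eta\to0$.

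## 4 Concluding Remarks

Spatial decay is needed neither for the near-optimality of localized policies nor for learning them in polynomial time. For independent links, the first property is governed by the persistent graphs. The second holds on graphs of polynomial growth for every profile of bounded mass.

Several questions remain. We do not know whether the running time can be reduced to $C_\epsilon\, n^{O(\log(1/\epsilon))}$, which would match the number of episodes. The necessity half of Theorem 2.1 concerns policies without memory, and we do not know whether memory enlarges the localizable class. Our results also do not cover links that react to the agents' actions, or the average-reward criterion.

## Appendix A: Examples

### A.1 Networks That Are Covered

*Small worlds and mean-field systems.* Let $\mathcal G$ be a $d$-dimensional grid whose nearest neighbors are always linked. Activate each other pair, at distance $r$, independently with probability $r^{-\alpha}/Z$. Here $\alpha\ge0$ and $Z=\sum_{r\le\operatorname{diam}\mathcal G}r^{d-1-\alpha}$. Assumption 2.2 holds with $W$ independent of $n$. The case $\alpha=d$ has Kleinberg's navigable exponent, and $\alpha=0$ adds uniform mixing to the grid.

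Decay fails when $\alpha\le d$. Suppose an agent is rewarded when some agent linked to it plays $1$. For fixed $\kappa$ and large $n$, the actions outside $N_i^\kappa$ can change its expected reward by an amount bounded away from zero, uniformly in $\kappa$.

*Temporal dependence.* The edges of a forest are distinct pairs. So Assumption 2.2 holds whenever distinct pairs evolve independently and each has one-time activation probability at most $w$. Each pair may follow a Markov chain or any other process. It is enough that this holds conditionally on a hidden common process, such as the weather or the choices of an oblivious adversary.

### A.2 The Role of the Assumptions

Max-Cut on cubic graphs has no approximation scheme unless P = NP [20]. Take $\mathcal G$ to be a cubic graph with static links, and let $r_i$ be the fraction of neighbors whose action differs from $a_i$. This shows that Theorem 2.2 fails without Assumption 2.1, unless NP = RP.

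A bound on single-link probabilities alone is not enough either. Let $\mathcal G$ be a path, and fix a cubic graph on $\mathcal N$. Link each agent from both ends of a uniformly random edge of the cubic graph, and reward it when their actions differ. Every pair is active with probability at most $4/n$, yet for $H=1$ the value $J$ is the fraction of edges cut.

## Appendix B: Multiscale Optimization

### B.1 Profiles and Random Clusters

**Lemma B.1.** *Let $u$ be a profile, and suppose Assumption 2.1 holds.*

*(a) The profile $r\mapsto u(r/a)$ has mass $a^d\|u\|$.*

*(b) Let $\mathcal R\subset(0,\infty)$ be a set in which the $d$-th powers of any two elements differ by a factor of at least $3/2$. Then $\sum_{r\in\mathcal R}r^du(r)\le3d\|u\|$.*

*(c) For each $i$, $\sum_{j\ne i}u(d_{\mathcal G}(i,j))\le3d\,2^dc_0\|u\|$.*

*(d) Let $u'(r)=u(r/2^m)$. For each nonempty $S$, the sum of $u(\tau)$ over trees that contain $S$ and have at most $m$ vertices is at most $C\,u'[S]$. Here $C$ depends only on $(m,c_0,d)$ and an upper bound on $\|u\|$.*

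*Proof.* Part (a) is a change of variables. For (b), the intervals $((2/3)^{1/d}r,r]$ are disjoint, and each contributes at least $r^du(r)/(3d)$ to the mass. For (c), the agents at distance in $[\rho,2\rho)$ contribute at most $c_0(2\rho)^du(\rho)$. Sum over $\rho=1,2,4,\dots$ using (b).

For (d), let $U$ be nonempty and $v\notin U$. Take a tree attaining $u[U\cup\{v\}]$, and let $a$ be the tree neighbor of $v$ that is closest to $v$. Delete $v$ and attach each of its other neighbors $b$ to $a$. Since $d_{\mathcal G}(a,b)\le2d_{\mathcal G}(v,b)$,
$$u[U\cup\{v\}]\le\sum_{a\in U}u(d_{\mathcal G}(v,a))\cdot u(\cdot/2)[U].$$
Sum over $v$ using (c). Repeating this at most $m$ times removes all vertices outside $S$. Finally, each vertex set carries at most $m^m$ trees. ∎

The next lemma is the standard estimate for the clustering of [13, 14]. Write $B(i,R)=\{j\in Q:d_{\mathcal G}(i,j)\le R\}$.

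**Lemma B.2.** *Cluster $Q$ as in step 2 of Algorithm 2, with any $\ell>0$. Two agents $i,j\in Q$ at distance $r\le\ell/2$ fall in different clusters with probability at most*
$$\frac{4r}{\ell}\log\frac{|B(i,\ell+r)|}{|B(i,\ell/2-r)|}.$$

*Proof.* Put $h(R)=\log|B(i,R)|$. The agents share a cluster if the first element of $B(i,R)\cup B(j,R)$ lies in both balls. Given $R$, this fails with probability at most
$$1-\frac{|B(i,R-r)|}{|B(i,R+r)|}\le h(R+r)-h(R-r).$$
The integral of the right side over $[\ell/2,\ell]$ is at most $2r\,(h(\ell+r)-h(\ell/2-r))$. Divide by $\ell/2$. ∎

### B.2 Proof of Theorem 3.1

Fix $\theta\in(0,1/8]$, to be chosen at the end. Constants $C$ depend only on $(c_0,d,k,\sigma,A)$ and the bound on $\|u\|$. Constants $C_\theta$ may also depend on $\theta$.

**Step 1: Invariants and running time.** Each cluster lies in a ball of radius $\ell$, so it has at most $\max(1,m/3)$ agents. Hence $|Q_1|,|Q_2|\le2m/3$. Each call makes at most $2\sigma^{kM}$ recursive calls and the depth is $O(\log n)$, which gives the running time.

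Clipping ensures that $\|f^y_{S_1}\|_\infty\le\sum_{S':S'\cap Q_1=S_1}\|f_{S'}\|_\infty$. The analogous bound holds for the instance on $Q_2$. So every instance in the recursion is $(A,u)$-dominated.

Now fix one call. Say that $(S_1,S_2)$ is *close* if $d_{\mathcal G}(S_1,S_2)\le\theta\ell$, and *far* otherwise.

**Step 2: Close terms.** Let $b$ be the sum of $\|f_{S_1\cup S_2}\|_\infty$ over the close terms. Domination, applied to sets of two agents, gives
$$b\le A\sum_{i\in Q_1,\ j\in Q_2,\ d_{\mathcal G}(i,j)\le\theta\ell}u(d_{\mathcal G}(i,j)).$$
Fix $i\in Q$ and a power of two $\rho$ with $1\le\rho\le\theta\ell$. Put $v=|B(i,2\rho)|$, so that $v\le c_0(2\rho)^d\le m/3$. At most $v$ agents of $Q$ lie at a distance $r\in[\rho,2\rho)$ from $i$. For each of them $\ell/2-r\ge2\rho$, so by Lemma B.2 it is separated from $i$ with probability at most $(8\rho/\ell)\log(m/v)$.

The function $v\log(m/v)$ increases on $(0,m/3]$, and $m=3c_0\ell^d$. These agents therefore contribute at most
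$$A\,u(\rho)\,\frac{8\rho}{\ell}\,c_0(2\rho)^d\log\big(3(\ell/(2\rho))^d\big)\le C\rho^du(\rho)\sqrt{\rho/\ell}$$
in expectation. Summing over $i$ and over powers of two,
$$\mathbb Eb\le Cm\sum_{1\le\rho\le\theta\ell}\rho^du(\rho)\sqrt{\rho/\ell}.\tag{1}$$

**Step 3: Far terms.** Let $\tilde u=\max(u,u(\theta\ell))$. For $i\in Q$, Lemma B.1(b, c) gives
$$\sum_{j\in Q\setminus\{i\}}\tilde u(d_{\mathcal G}(i,j))\le C+3c_0\ell^du(\theta\ell)\le C_\theta .$$
Summing over trees one leaf at a time shows that $\sum_{S\subseteq Q,\,1\le|S|\le k}\tilde u[S]\le C_\theta m$.

Let $(S_1,S_2)$ be far. Take a tree on $S_1\cup S_2$ with $c\ge1$ edges between the two parts. Each of these edges has weight at most $u(\theta\ell)$. Removing them leaves $c+1$ components. Adding $c-1$ edges, each of $\tilde u$-weight at least $u(\theta\ell)$, turns the components into a tree on $S_1$ and a tree on $S_2$. Hence
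$$u[S_1\cup S_2]\le u(\theta\ell)\,\tilde u[S_1]\,\tilde u[S_2].$$
After normalizing, we obtain probability vectors $\nu_1,\nu_2$ such that every far term satisfies
$$\|f_{S_1\cup S_2}\|_\infty\le a\,\nu_1(S_1)\nu_2(S_2),\qquad a=C_\theta\,m\,\ell^du(\theta\ell).\tag{2}$$

**Step 4: Sampling error.** Let $x^*$ maximize $f$ on $Q$, and consider the guess $y$ that agrees with $x^*$. Define
$$e=\sum_{S_1}\Big\|f^y_{S_1}-f_{S_1}-\sum_{S_2}f_{S_1\cup S_2}(\cdot,x^*_{S_2})\Big\|_\infty .$$
The inner sum lies in the clipping interval, so clipping only reduces $e$. We may therefore analyze the unclipped estimator, which is unbiased. Condition on the split.

Call $S_2$ *light* if $\nu(S_2)<M^{-1/4}\nu_2(S_2)$. All crossing terms together have norm at most $a+b$. So the terms with light $S_2$ have total norm at most $M^{-1/4}(a+b)$. By the triangle inequality, the terms that are close or light contribute at most twice their total norm to $\mathbb Ee$.

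For the remaining terms, (2) bounds each sampled summand by $aM^{1/4}\nu_1(S_1)$. At each of the at most $\sigma^k$ labelings of $S_1$, the sample average thus has standard deviation at most $aM^{-1/4}\nu_1(S_1)$. Altogether,
$$\mathbb E[e\mid Q_1]\le4b+(2+\sigma^k)\,aM^{-1/4}.$$
With (1) and (2), this gives $\mathbb Ee\le m\psi(m)$, where
$$\psi(m)=C\sum_{1\le\rho\le\theta\ell}\rho^du(\rho)\sqrt{\rho/\ell}+C_\theta M^{-1/4}\ell^du(\theta\ell).$$

**Step 5: Summing over scales.** In the branch with this $y$, let $e_1$ and $e_2$ be the suboptimalities of the two recursive calls on their own instances. Up to an additive constant, $f^y$ is uniformly within $e$ of $f(\cdot,x^*_{Q_2})$. Hence
$$f(x^1,x^2)\ge f(x^1,x^*_{Q_2})-e_2\ge f(x^*)-2e-e_1-e_2 .$$
The returned pair is at least as good. Define $\Psi(1)=0$ and $\Psi(m)=\psi(m)+\max_{m'\le2m/3}\Psi(m')$. By induction, the expected suboptimality on any dominated instance with $m$ agents is at most $2m\Psi(m)$.

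The quantity $\Psi(n)$ is a sum of values of $\psi$ along a sequence in which $\ell^d$ shrinks by a factor of at least $3/2$ at each step. For fixed $\rho$, the sum of $\sqrt{\rho/\ell}$ over the scales $\ell\ge\rho/\theta$ in this sequence is at most $C\sqrt\theta$. Applying Lemma B.1(b) to both parts of $\psi$ gives
$$\Psi(n)\le C\sqrt\theta+C_\theta M^{-1/4}.$$
Choose $\theta$, and then $M$, so that this is at most $\epsilon/2$. ∎

## Appendix C: Learning from Returns

### C.1 Proof of Theorem 2.2

**Step 1: Sets of influence.** Let $\Gamma$ be the random graph of all pairs that are active at some time $t<H$ or lie within distance $\beta$. Put $w_1(r)=1$ for $r\le\beta$, and $w_1(r)=\min(1,Hw(r))$ otherwise. This is a profile of mass at most $\beta^d+HW$. Assumption 2.2 and a union bound over times give $\Pr(\tau\subseteq\Gamma)\le w_1(\tau)$ for every tree $\tau$.

Generate actions and transitions from independent uniform variables. Fix these variables, together with $s(0)$ and $\omega$. By induction on $t$, the pair $z_i(t)$ depends on $x$ only through agents within $\Gamma$-distance $2t$ of $i$. Let $I_i$ be the $\Gamma$-ball of radius $2H$ around $i$. Then the return $R_i(x)=\sum_t\gamma^tr_i(t)\in[0,H]$ depends only on $x_{I_i}$.

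Let $g_t$ be the maximum over $i$ of $\sum_\tau5^{|\tau|}w_1(\tau)$. Here $\tau$ ranges over trees rooted at $i$ of depth at most $t$, and $|\tau|$ counts vertices. We have $g_0=5$. Decomposing a tree at its root and using Lemma B.1(c),
$$g_{t+1}\le5\max_i\prod_{j\ne i}\big(1+w_1(d_{\mathcal G}(i,j))g_t\big)\le5e^{Cg_t}.$$
A breadth-first search tree of $I_i$ is one of these trees and lies in $\Gamma$. Hence $\mathbb E5^{|I_i|}\le g_{2H}\le g$, for a constant $g$ depending only on $(c_0,d,W,H,\beta)$.

**Step 2: Low degree.** For a function $\phi$ on $[\sigma]^n$ and a uniform $y$, put
$$\phi_S(x_S)=\mathbb E_y\Big[\phi(y)\prod_{i\in S}(\sigma\mathbf 1\{y_i=x_i\}-1)\Big].$$
This is the Hoeffding decomposition. It satisfies $\phi=\sum_S\phi_S$ and $\|\phi_S\|_\infty\le2^{|S|}\|\phi\|_\infty$. Also $\phi_S=0$ if $\phi$ ignores some coordinate in $S$. Take $\phi=nJ=\sum_i\mathbb ER_i$. Then
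$$\|\phi_S\|_\infty\le H2^{|S|}\sum_i\Pr(S\subseteq I_i).\tag{3}$$
With $k=\lceil\log_2(8Hg/\epsilon)\rceil$, it follows that
$$\sum_{|S|>k}\|\phi_S\|_\infty\le H2^{-k}\sum_i\mathbb E\sum_{S\subseteq I_i}4^{|S|}\le H2^{-k}gn\le\epsilon n/8.\tag{4}$$

**Step 3: Domination.** If $S'\subseteq I_i$ and $|S'|\le k$, then $\Gamma$ contains a tree that includes $S'\cup\{i\}$ and has at most $m=2Hk+1$ vertices. A given tree serves at most $m2^m$ pairs $(i,S')$. By (3) and Lemma B.1(d), the instance $(\phi_S)_{1\le|S|\le k}$ is $(A,u)$-dominated. Here $u(r)=w_1(r/2^m)$, and both $A$ and $\|u\|$ are bounded in terms of $(c_0,d,W,H,\beta,k)$.

**Step 4: Estimation.** Put $\xi=\epsilon n^{1-k}/16$. There are at most $n^k$ sets $S$, and at most $(\sigma n)^k$ numbers $\phi_S(x_S)$ to estimate. Each estimate is an unbiased average of terms bounded by $nH\sigma^k$. By Hoeffding's inequality,
$$N_{\rm ep}=O\big(H^2\epsilon^{-2}(\sigma n)^{2k}\,k\log(\sigma n/\delta)\big)$$
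episodes make all errors at most $\xi$, with probability at least $1-\delta/2$.

On this event, $|f_S|\le|\phi_S|$ pointwise, so $f$ is $(A,u)$-dominated. Also $|f_S-\phi_S|\le2\xi$. Together with (4), this gives $\|\phi-\phi_\emptyset-f\|_\infty\le\epsilon n/4$.

**Step 5: Optimization.** Apply Theorem 3.1 with accuracy $\epsilon/4$. By Markov's inequality, each run of Solve is within $\epsilon n/2$ of $\max f$ with probability at least $1/2$. So the best run is within $\epsilon n/2$ with probability at least $1-\delta/2$. In that case $\phi(\hat x)\ge\max\phi-\epsilon n$. ∎

*Randomized policies.* Suppose every action distribution of a $\beta$-hop policy is changed by at most $\epsilon'$ in total variation. Couple the two runs. The return $R_i$ changes only if some agent of $I_i$, at some time, acts differently on the same observation. So $J$ changes by at most $H^2g\epsilon'$. A menu of size independent of $n$ therefore approximates all randomized stationary $\beta$-hop policies.

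### C.2 Proof of Theorem 2.4

Let $\mathcal G$ be a path, and include each directed link independently with probability $1/n$. Assumption 2.2 holds with $w(r)=(2/n)\mathbf 1\{r\le n\}$. There is one state, and the actions are $\pm1$. The systems are indexed by $x^*\in\{\pm1\}^n$. Put $N=N_i(L_0)\setminus\{i\}$. Agent $i$ receives reward $1$ if $N=\emptyset$, or if $|N|=k$ and $\prod_{j\in N}a_jx_j^*=1$. Otherwise it receives $0$.

Let $b_l=\Pr(|N|=l)$. Then $b_0=b_1\ge1/e$, and $b_k\ge1/(3\,k!)$ for large $n$. Put $D=\binom{n-1}k$, and let $h_i(a)$ be the average of $\prod_{j\in S}a_jx^*_j$ over the $k$-subsets $S$ of $\mathcal N\setminus\{i\}$. Given $a$, the rewards are independent Bernoulli variables with means
$$b_0+b_k(1+h_i(a))/2\in[1/e,\,1-1/e].$$
For fixed $a$ and uniform $x^*$, orthogonality gives $\mathbb Eh_i(a)^2=1/D$.

Compare with the null experiment in which every $h_i$ is replaced by $0$. The KL divergence from a null reward to a true reward is at most $2h_i(a)^2$. Under the null, the learner's actions are independent of $x^*$. By the chain rule, the divergence between the transcripts, averaged over $x^*$, is at most $2nN_{\rm ep}/D$.

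Since $\epsilon\le b_k/4$, an $\epsilon$-optimal policy must make $\frac1n\sum_ih_i(a)$ at least $1/2$, on average over its own randomization. Under the null this has probability at most $4/D$. By Pinsker's inequality, the average success probability is at most $4/D+\sqrt{nN_{\rm ep}/D}$. This is below $2/3$ when $N_{\rm ep}<D/(4n)$ and $n$ is large. ∎

## Appendix D: Block Decoupling

In Appendices D.1–D.3 we use the setting of Theorem 3.2, and constants depend only on $(H,\Delta,q)$. We write $|z-z'|$ for Hamming distance over agents, $W_1$ for the associated Wasserstein distance, and $\|\cdot\|$ for the Euclidean norm. We extend $P_i$ and $r_i$ arbitrarily to neighbor sets of probability zero.

### D.1 Frozen Environments

Call a cut pair *weak* if $p_{ij}\le p$. Let $\mathcal X$ be the set of tuples $x=(x_j)$, where $x_j$ is a probability vector on $\mathcal Z_j$. We identify a configuration $z$ with its tuple of point masses.

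For a block $B$, a configuration $z_B$ and $x\in\mathcal X$, define a *frozen step* as follows. Draw the links. Keep only the links inside $B$ and the weak links entering $B$. For each kept entering link $(j,i)$, show agent $i$ an independent sample from $x_j$ in place of $z_j$. Then apply $P_i$ and $r_i$ for each $i\in B$.

Let $P_B(z_B,x)$ be the law of the next block state, and let $r_B(z_B,x)$ be the expected total reward in $B$. Write $F_B=(P_B,r_B)$. Let $F^\circ_B(z)=(P^\circ_B(z),r^\circ_B(z))$ be the same quantities in the true system. We compare such pairs by the metric
$$D\big((P,r),(P',r')\big)=W_1(P,P')+|r-r'|.$$

Couple two steps by using the same links and the same noise. An agent's outcome then differs only if its input differs. Counting such agents gives
$$\sum_BD\big(F^\circ_B(z),F_B(z_B,z)\big)\le2\eta n,\tag{5}$$
$$D\big(F_B(z_B,x),F_B(z'_B,x)\big)\le2(1+\Delta)|z_B-z'_B|,\tag{6}$$
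$$\sum_BD\big(F_B(z_B,z),F_B(z'_B,z')\big)\le2(1+\Delta)|z-z'|.\tag{7}$$

The dependence on $x$ is nonlinear, but fixed linear maps control it.

**Lemma D.1.** *There are linear maps $T_ih=\sum_jT_{ij}h_j$ into Euclidean spaces, with $T_{ij}=0$ unless $\{i,j\}$ is weak and with Frobenius norms $\|T_{ij}\|_F\le Cp_{ij}$, such that for all $B,z_B,x,x'$,*
$$D\big(F_B(z_B,x),F_B(z_B,x')\big)\le\sum_{i\in B}\|T_i(x-x')\|.$$

*Proof.* Let $N\ni i$ be the random set of kept in-neighbors of $i$. Its elements are included independently. Let $p_{j\to i}\le p_{ij}$ be the probability of the link $(j,i)$. Put
$$O_i(N,z_N)=\big(P_i(\cdot\mid z_N,N),\,r_i(z_N,N)\big)\in\mathbb R^{\mathcal S_i}\times\mathbb R .$$
For a weak pair $\{i,j\}$, define the component of $T_{ij}h_j$ indexed by $(N,z_N)$ to be
$$\sqrt{(q+1)\Pr(N)}\;p_{j\to i}\sum_{y\in\mathcal Z_j}h_j(y)\,O_i\big(N\cup\{j\},z^{j\leftarrow y}\big).$$
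Here $z^{j\leftarrow y}$ gives $j$ the value $y$, whether or not $j\in N$. Since $\|O_i\|^2\le2$ and $\mathbb Eq^{|N|}\le qe^{q\Delta}$, we have $\|T_{ij}\|_F\le Cp_{ij}$.

Condition on the links inside $B$. The next states in $B$ are then independent, because links entering different agents from outside belong to different pairs. Let $o_i(x)$ be the conditional mean of $O_i$. Coupling the agents separately bounds the left side of the claim by $\sum_{i\in B}\mathbb E\|o_i(x)-o_i(x')\|_1$.

The function $o_i$ is affine in each $x_j$. At any point of the segment from $x'$ to $x$, its derivative in the direction $h=x-x'$ is the conditional expectation, over $N$ and the sampled $z_N$, of
$$v(N,z_N)=\sum_{j:\{i,j\}\text{ weak}}p_{j\to i}\sum_yh_j(y)\,O_i\big(N\cup\{j\},z^{j\leftarrow y}\big).$$
This uses the independence of the link $(j,i)$ from the other links into $i$. Therefore
$$\mathbb E\|o_i(x)-o_i(x')\|_1\le\mathbb E_N\max_{z_N}\|v\|_1\le\Big((q+1)\sum_{N,z_N}\Pr(N)\|v\|^2\Big)^{1/2}=\|T_ih\|.\qquad∎$$

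In particular,
$$\sum_j\|T_{ij}\|_F^2\le Cp,\qquad\sum_i\|T_{ij}\|_F^2\le Cp,\qquad\sum_i\|T_{ij}\|_F\le C.\tag{8}$$

A sequence $y=(y(t))_{t<H}$ in $\mathcal X$ turns each block into a separate MDP, with kernels $P_B(\cdot,y(t))$ and initial law given by $\pi_0$. A *plan* $\mu$ lists the state-action laws $\mu_B(t)$ produced by some policies in these MDPs. The plans form a polytope $\mathcal K(y)$. Let $x^\mu(t)\in\mathcal X$ collect the single-agent marginals of a plan. Its reward and its inconsistency with $y$ are
$$R(\mu,y)=\sum_{t,B}\gamma^t\,\mathbb E_{z_B\sim\mu_B(t)}r_B(z_B,y(t)),\qquad I(\mu,y)=\sum_{t,i}\|T_i(x^\mu(t)-y(t))\|.$$

### D.2 From a Centralized Policy to a Plan

We use two known inequalities.

* **Finner's inequality** [21]. Let $Y_B\ge0$ be functions of independent variables, each of which is read by at most two of the functions. Then $\mathbb E\prod_BY_B\le\prod_B(\mathbb EY_B^2)^{1/2}$.
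* **Talagrand's comparison theorem** [22, Section 8.6]. Let $(X_\vartheta)$ be a centered process indexed by a bounded subset of Euclidean space. Suppose $\mathbb Ee^{a(X_\vartheta-X_{\vartheta'})}\le e^{a^2L^2\|\vartheta-\vartheta'\|^2}$ for all real $a$. Then $\mathbb E\sup X_\vartheta\le cL\,\mathbb E\sup\langle g,\vartheta\rangle$, where $g$ is standard Gaussian and $c$ is universal.

**Lemma D.2.** *For every $\Lambda\ge1$ there are $y$ and $\mu\in\mathcal K(y)$ with*
$$R(\mu,y)-\Lambda I(\mu,y)\ge nJ^*-C\Lambda n(\eta+\sqrt{Kp}).$$

*Proof.* **Step 1: Duality.** Let $v=(v_i(t))$ range over vectors with $\|v_i(t)\|\le\Lambda$, and put $\lambda^v_j(t)=\sum_iT_{ij}^\top v_i(t)\in\mathbb R^{\mathcal Z_j}$. By (8), $\|\lambda_j^v(t)\|\le C\Lambda$. Moreover,
$$-\Lambda I(\mu,y)=\min_v\sum_t\langle\lambda^v(t),x^\mu(t)-y(t)\rangle .$$
Let $V^{y,v}_{B,t}$ be the optimal value-to-go in the MDP of block $B$, with $V^{y,v}_{B,H}=0$ and stage reward
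$$\gamma^tr_B(z_B,y(t))+\sum_{j\in B}\lambda_j^v(t)(z_j).$$
The minimax theorem gives
$$\max_{\mu\in\mathcal K(y)}(R-\Lambda I)=\min_v\Big[\sum_B\mathbb E_{\pi_0}V^{y,v}_{B,0}-\sum_t\langle\lambda^v(t),y(t)\rangle\Big].\tag{9}$$

**Step 2: Regularity.** By (6) and backward induction, each $V^{y,v}_{B,t}$ is $C\Lambda$-Lipschitz in Hamming distance. A second backward induction, using Lemma D.1, gives
$$\|V^{y,v}_{B,t}-V^{y',v'}_{B,t}\|_\infty\le C\sum_{t'}\sum_{j\in B}\Big(\Lambda\|T_j(y(t')-y'(t'))\|+\|\lambda^v_j(t')-\lambda_j^{v'}(t')\|\Big).$$
Put $\vartheta(y,v)=(\Lambda T_jy(t),\lambda_j^v(t))_{j,t}$. By Cauchy–Schwarz,
$$\sum_B\|V^{y,v}_{B,t}-V^{y',v'}_{B,t}\|_\infty^2\le CK\|\vartheta(y,v)-\vartheta(y',v')\|^2.\tag{10}$$

**Step 3: Uniform control of the noise.** Let $z=(z(t))$ be the trajectory of an optimal centralized policy. For deterministic $(y,v)$, define
$$X_t(y,v)=\sum_B\Big(V^{y,v}_{B,t}(s_B(t))-\mathbb E\big[V^{y,v}_{B,t}(s_B(t))\mid z(0),\dots,z(t-1)\big]\Big).$$
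Given the past, the block states $s_B(t)$ are functions of independent variables: one for the links of each pair, and one for the noise of each agent. Each variable is read by at most two blocks. For $t=0$ the blocks are independent. By Finner's inequality, Hoeffding's lemma and (10), the process $X_t$ satisfies the hypothesis of the comparison theorem with $L=C\sqrt K$.

To bound the Gaussian width, treat each time and each half of $\vartheta$ separately. Since $\|y_j\|\le1$, the bounds (8) give
$$\mathbb E\sup_y\sum_i\langle g_i,\Lambda T_iy\rangle\le\Lambda\sum_j\mathbb E\Big\|\sum_iT_{ij}^\top g_i\Big\|\le C\Lambda n\sqrt p,$$
$$\mathbb E\sup_v\langle g,\lambda^v\rangle=\Lambda\sum_i\mathbb E\|T_ig\|\le C\Lambda n\sqrt p .$$
Hence $\mathbb E\sup_{y,v}X_t(y,v)\le C\Lambda n\sqrt{Kp}$.

**Step 4: Freezing the realized trajectory.** Take $y=z$. For every $v$, the Bellman inequality holds along the path:
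$$\gamma^tr_B(z_B(t),z(t))+\sum_{j\in B}\lambda_j^v(t)(z_j(t))\le V^{z,v}_{B,t}(s_B(t))-P_B(z_B(t),z(t))\,V^{z,v}_{B,t+1}.$$
Sum over $B$ and $t$, and replace $F_B$ by $F_B^\circ$. By (5) and the Lipschitz bound, the replacement costs at most $C\Lambda\eta n$. Regrouping the terms gives
$$\sum_{t,B}\gamma^tr^\circ_B(z(t))\le\Big[\sum_B\mathbb E_{\pi_0}V^{z,v}_{B,0}-\sum_t\langle\lambda^v(t),z(t)\rangle\Big]+\sum_t\sup_{y,v'}X_t(y,v')+C\Lambda\eta n .$$
The supremum makes it harmless that $y=z$ depends on the future. Minimize over $v$, apply (9), and take expectations. The left side has mean $nJ^*$, so some realization of $z$ provides the required $y$. ∎

### D.3 From a Plan to a Block Policy

**Lemma D.3.** *There is a constant $C_1\ge1$ such that, for every $y$ and $\mu\in\mathcal K(y)$, some deterministic block policy satisfies*
$$nJ\ge R(\mu,y)-C_1I(\mu,y)-Cn(\eta+K^H\sqrt p).$$

*Proof.* **Step 1: The policy.** We construct a randomized policy forward in time. Once the rules before time $t$ are fixed, so is the true law of $s_B(t)$. Take a $W_1$-optimal coupling of this law with the state marginal of $\mu_B(t)$.

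On seeing $s_B(t)$, block $B$ draws a surrogate state $\tilde s_B(t)$ from this coupling. It then draws its action from the conditional law of $\mu_B(t)$ given $\tilde s_B(t)$. Blocks use fresh independent randomness at each time. Put $\tilde z(t)=(\tilde s(t),a(t))$.

By construction, $\tilde z_B(t)$ has exactly the law $\mu_B(t)$, so $\mathbb E\tilde z(t)=x^\mu(t)$. Let $e_t=\mathbb E|z(t)-\tilde z(t)|$. This is the sum of the optimal transport costs, and $e_0=0$.

**Step 2: Fluctuations.** Consider the Markov chain $Y(t)=(s(t),\tilde z(t))$. For a function $f$ of $Y$, let $\delta_B(f)$ be its largest change when only the coordinates of block $B$ change. We claim that
$$\operatorname{Var}f(Y(t))\le CK^{2t}\sum_B\delta_B(f)^2.\tag{11}$$
At $t=0$ the blocks are independent, and (11) follows from the Efron–Stein inequality.

Given $Y(t)$, the next value $Y(t+1)$ is a function of the independent block noises and pair variables. Resampling the pair $\{i,j\}$ changes it with probability at most $2p_{ij}$, and affects only the blocks of $i$ and $j$. The Efron–Stein inequality gives
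$$\operatorname{Var}\big(f(Y(t+1))\mid Y(t)\big)\le(\tfrac12+2K\Delta)\sum_B\delta_B(f)^2 .$$
Let $\bar f$ be the conditional mean, as a function of $Y(t)$. Coupling through common links and noise gives
$$\delta_B(\bar f)\le\delta_B(f)+\sum_{B'\ne B}p_{BB'}\,\delta_{B'}(f),\qquad p_{BB'}=\sum_{i\in B,\,j\in B'}p_{ij}.$$
The matrix $(p_{BB'})$ is symmetric with row sums at most $K\Delta$. Hence $\sum_B\delta_B(\bar f)^2\le(1+K\Delta)^2\sum_B\delta_B(f)^2$. The law of total variance now proves (11) by induction.

Apply (11) to each coordinate of $T_i\tilde z(t)$ and add the results. The squared oscillations sum to at most $2K\sum_j\|T_{ij}\|_F^2\le CKp$. So for $t<H$,
$$\mathbb E\|T_i(\tilde z(t)-x^\mu(t))\|\le CK^H\sqrt p.\tag{12}$$

**Step 3: Error propagation.** Put $d_t=\sum_B\mathbb E\,D\big(F^\circ_B(z(t)),F_B(\tilde z_B(t),y(t))\big)$. Apply (5), then (7), then Lemma D.1 with (12). This gives
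$$d_t\le2\eta n+2(1+\Delta)e_t+CnK^H\sqrt p+I(\mu,y).$$
The true law of $s_B(t+1)$ is $\mathbb EP^\circ_B(z(t))$. The state marginal of $\mu_B(t+1)$ is $\mathbb EP_B(\tilde z_B(t),y(t))$. Joint convexity of $W_1$ gives $e_{t+1}\le d_t$.

The true and planned rewards at time $t$ also differ by at most $d_t$. Iterating over $t<H$ proves the bound for the randomized policy. Fixing its random seeds at their best values makes it deterministic. ∎

**Proof of Theorem 3.2.** Apply Lemma D.2 with $\Lambda=C_1$, and apply Lemma D.3 to the resulting plan. ∎

### D.4 Proof of Theorem 2.1

**Sufficiency.** Fix $H,q,\epsilon$, and let $m=\lceil\Delta/\epsilon\rceil$. Put $p_1=1/2$. For $l=1,\dots,m$, let $K_l$ be the bound in Definition 2.1 for $(p_l,\epsilon)$, and put
$$p_{l+1}=\min\big(p_l/2,\ \epsilon^2K_l^{-2H}\big).$$
The intervals $(p_{l+1},p_l]$ are disjoint. So each network has an index $l$ for which the pairs with $p_{ij}\in(p_{l+1},p_l]$ contribute at most $\epsilon$ to $\frac1n\sum_{i,j}p_{ij}$.

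Delete at most $\epsilon n$ edges from $G_{p_l}$ as in Definition 2.1, and take the components as blocks. Apply Theorem 3.2 with $p=p_{l+1}$. Then $\eta\le3\epsilon$ and $K_l^H\sqrt p\le\epsilon$, so the loss is at most $4C\epsilon$. Each agent sees at most $\max_lK_l$ agents. Since $C$ does not depend on $\epsilon$, the family is localizable.

**Necessity.** Fix $p,\epsilon\in(0,1)$. The degrees of $G_p$ are at most $D=\lceil\Delta/p\rceil$. Each of its edges has a direction $j\to i$ that is present with probability above $p/2$. Choose one such direction, and say that $i$ *owns* the edge. Choose $h$ with $(1-p/2)^h\le\epsilon$.

Consider the following system with horizon $h+1$.

* The state of agent $i$ contains a clock, an independent uniform sign $\xi_i$, and an initially empty record for each edge that it owns.
* During the first $h$ steps, whenever an owned link $j\to i$ is present, its record is set to $\xi_i\xi_j$.
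* The signs are erased in the transition to time $h$.
* At time $h$ the agents choose $a_i\in\{\pm1\}$. A recorded edge is *violated* if $a_ia_j$ differs from its record.
* Agent $i$ then receives $0$ if the link of a violated edge that it owns is present, and $1$ otherwise. Earlier rewards are $0$.

The local spaces have size bounded in terms of $h$ and $D$. The records are consistent, so a centralized policy can avoid all violations, and $J^*=\gamma^h$.

By localizability, there is a $\gamma^h\epsilon$-optimal policy in which each agent sees at most $K$ agents, where $K$ does not depend on the network. By fixing its random seeds, we may take it to be deterministic. Put $y_i=a_i\xi_i$. A recorded edge is violated exactly when $y_i\ne y_j$.

An owner of a violated edge loses its reward with probability at least $p/2$. So the expected number of violated edges is at most $2D\epsilon n/p$. The expected number of unrecorded edges is at most $D\epsilon n$. The set of recorded edges is independent of $\xi$, so we can fix it in such a way that
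$$\sum_{\{i,j\}\in G_p}\Pr_\xi(y_i\ne y_j)\le3D\epsilon n/p.\tag{13}$$

Each $y_i$ is now a function of at most $K'=K(D+1)+1$ signs. Let $U_i$ be the component of $i$ in the graph of edges owned by the agents that $i$ sees. It has at most $K'$ vertices. Flipping all signs in $U_i$ preserves every record seen by $i$, so it flips $y_i$. Hence every set $S$ with nonzero Fourier coefficient $\hat y_i(S)$ meets $U_i$ and has at most $K'$ elements.

The numbers $\nu_i(S)=\hat y_i(S)^2$ form a probability distribution. By Cauchy–Schwarz and Parseval's identity,
$$\mathrm{TV}(\nu_i,\nu_j)\le\tfrac12\|y_i-y_j\|_{L^2}\|y_i+y_j\|_{L^2}\le2\sqrt{\Pr(y_i\ne y_j)}.$$
Correlated sampling [23] provides jointly distributed $S_i\sim\nu_i$ with $\Pr(S_i\ne S_j)\le2\,\mathrm{TV}(\nu_i,\nu_j)$ for all $i,j$. Delete the edges of $G_p$ with $S_i\ne S_j$. By (13) and Cauchy–Schwarz, their expected number is at most $4Dn\sqrt{3\epsilon/p}$.

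All agents in a remaining component share one set $S$, and each lies within $G_p$-distance $K'$ of $S$. The component therefore has at most $K'(D+1)^{K'}$ vertices. Since $\epsilon$ is arbitrary for each fixed $p$, the family is persistently hyperfinite. ∎

### D.5 Proof of Corollary 2.3

Assumption 2.2 gives $p_{ij}\le w(d_{\mathcal G}(i,j))$. By Lemma B.1(c), we have $\sum_jp_{ij}\le\Delta:=3d\,2^dc_0W$. So $G_p$ has at most $\Delta n/p$ edges. By Lemma B.1(b), each of them has length at most $r_p=(3dW/p)^{1/d}$.

Apply Lemma B.2 with $Q=\mathcal N$ and $\ell\ge\max(1,2r_p)$. The clusters have at most $c_0\ell^d$ agents. Each edge of $G_p$ is cut with probability at most $(4r_p/\ell)\log(c_0(2\ell)^d)$, which tends to $0$ as $\ell\to\infty$. Hence the family of all networks with parameters $(c_0,d,W)$ is persistently hyperfinite.

The sufficiency proof in Appendix D.4 now gives a deterministic block policy with $J\ge J^*-\epsilon/2$. Its blocks have at most $K$ agents and are connected in $G_p$, for some $K$ and $p$ that depend only on $(c_0,d,W,H,q,\epsilon)$. It is therefore a $\beta$-hop policy with $\beta=\lceil Kr_p\rceil$.

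Let each menu contain all deterministic $\beta$-hop policies, with repetitions if needed, so that $\sigma\le q^{Hq^{c_0\beta^d}}$. Theorem 2.2 with accuracy $\epsilon/2$ completes the proof. ∎
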